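# Sublinear Optimal Policy Value Estimation with Lipschitz Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong, Valiant and Brunskill showed that the optimal value of a linear contextual bandit with $d$-dimensional Gaussian contexts can be estimated from about $\sqrt d$ rewards per arm. We obtain the same rate, in polynomial time, for whitened features given by any known Lipschitz function of a Gaussian or log-concave vector. When the $K$ arms share one parameter, $\tilde O(\sqrt d/\epsilon^2+1/\epsilon^6)$ rewards suffice in total, with only polylogarithmic dependence on $K$. The sample bound extends to continuous action sets, and to multi-step problems with polynomial dependence on the horizon. The main tool is a Sudakov–Fernique inequality for non-Gaussian rewards. Finally, if the feature distribution is available only through unlabeled samples, the $\sqrt d$ rate remains attainable, but no polynomial-time algorithm attains it unless worst-case lattice problems are easy for quantum computers.

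## 1 Introduction

We ask how many rewards are needed to tell how good the best policy of a linear contextual bandit is. Finding a near-optimal policy takes a number of rewards at least linear in the feature dimension $d$. An earlier estimate of its value would let a designer discard a poor choice of features or treatments before paying for a full learning run.

Kong, Valiant and Brunskill [12] introduced this problem. Building on [11], they showed that $\tilde O(K\sqrt d/\epsilon^2)$ rewards suffice for $K$ disjoint arms and Gaussian contexts. In their setting the vector of mean rewards is Gaussian, so its mean and covariance determine the optimal value. A nonlinear feature map destroys this property. They also raised the question of more general models with infinitely many arms.

The closest later work is by Lee, Kong, Pacchiano, Muthukumar and Brunskill [13]. For sub-Gaussian features with a shared parameter and bounded mean rewards, their estimator uses $\tilde O\big((C_K/K\epsilon)^K\,2^{C_K/\epsilon}K\sqrt d/\epsilon^5\big)$ samples, where $C_K$ depends on $K$. They conjecture that exponential dependence on $1/\epsilon$ is necessary in that generality. They also give an efficient procedure, which determines the value only up to a factor $O(\sqrt{\log K})$. For fixed action sets without contexts, Meisami [15] shows that value estimation can be almost as hard as identifying a good action.

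Our main contribution is to show that the Gaussian rate is a consequence of Lipschitz regularity alone. For every Lipschitz feature map we construct a seminorm in which the unknown parameters can be learned from polylogarithmically many rewards. We then prove that parameters which are close in this seminorm, and which give the rewards similar means and covariances, have similar optimal values. This reduces value estimation to a semidefinite program. On this class of features, the exponential dependence of [13] on $1/\epsilon$ becomes polynomial, and the exponential dependence on $K$ becomes polylogarithmic.

The proof uses several known ideas. The soft-max interpolation is Chatterjee's [5], in the form developed for functions of Gaussian vectors by Nourdin, Peccati and Viens [17]. Controlling the resulting kernel through second derivatives is the idea behind second-order Poincaré inequalities [6]. Such inequalities, and Gaussian equivalence results for generative models [7], give conditions under which a projection is nearly Gaussian. Our rewards may be far from Gaussian. What is new is that their non-Gaussian part can always be learned cheaply.

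## 2 Problem Setting

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. The letters $c,C$ denote positive universal constants. Throughout, $K\ge2$ and $0<\epsilon\le1/2$.

In each round a fresh seed $G\sim N(0,I_m)$ produces features $\phi_1(G),\dots,\phi_K(G)\in\mathbb R^d$. The learner sees the features, but need not see the seed. We call $(\phi_a)$ the *generator*.

**Definition 1.** A generator is *$\Lambda$-regular*, where $\Lambda\ge1$, if each $\phi_a$ is locally Lipschitz, $|\mathbf E\phi_a(G)|\le\Lambda$, and
$$\mathbf E\max_a\|D\phi_a(G)\|^4\le\Lambda^4 .$$

The last condition holds whenever each $\phi_a$ is $\Lambda$-Lipschitz. We consider two reward models. In both, the noise $\eta$ has conditional mean zero and conditional variance at most one.

* **Disjoint model** [12]. All $\phi_a$ equal one map $\phi$, and $\phi(G)$ is isotropic (mean zero, identity covariance). Arm $a$ returns $y=b_a+\beta_a^T\phi(G)+\eta$, where $|b_a|,|\beta_a|\le1$.
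* **Shared model** [13]. Arm $a$ returns $y=\theta^T\phi_a(G)+\eta$, where $|\theta|\le1$. For a known distribution $\pi_0$ on arms, $\mathbf E_{a\sim\pi_0}\mathbf E\,\phi_a\phi_a^T=I$. Here we put $\beta_a=\theta$ and $b_a=\theta^T\mathbf E\phi_a$.

Thus $\Lambda$ is measured after whitening. In both models the goal is to estimate
$$OPT=\mathbf E\max_a\big(b_a+\beta_a^T(\phi_a(G)-\mathbf E\phi_a)\big).$$
The generator is *known* if the learner can evaluate it at points of its choice. An evaluation takes unit time and reveals no reward. We write $L=\log(dmK\Lambda/\epsilon)$.

## 3 Summary of Results

**Theorem 1 (Main result, known generator).** *Suppose the generator is known and $\Lambda$-regular, and let*
$$N=C\left(\frac{\Lambda^6\sqrt d\,\log^2K}{\epsilon^2}+\frac{\Lambda^{10}L^7}{\epsilon^6}\right).$$
*With probability at least $9/10$, Algorithm 1 estimates $OPT$ to within $\epsilon$. It uses $N$ rounds in the shared model and $KN$ rounds in the disjoint model. Its running time is polynomial in $d,m,K,\Lambda$ and $1/\epsilon$.*

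For constant $\Lambda$, the first term of $KN$ is exactly the Gaussian bound of [12]. Theorem 2 of [12] shows that even adaptive algorithms need $\Omega(K\sqrt d/(\epsilon^2\log^{3/2}dK))$ rounds for Gaussian contexts. Its two-arm case embeds in the shared model. So for constant $\Lambda$ and $\epsilon\ge d^{-1/8}$, both of our bounds are minimax optimal up to powers of $L$.

**Corollary 1 (Log-concave contexts).** *Theorem 1 holds with $\Lambda=C\Lambda_0\log(2m)$ if $G$ is replaced by any isotropic log-concave vector $X\in\mathbb R^m$ whose density can be evaluated, provided the $\phi_a$ are $\Lambda_0$-Lipschitz and $|\mathbf E\phi_a(X)|\le\Lambda_0$. In particular, for disjoint arms and any known isotropic log-concave context distribution, $\tilde O(K\sqrt d/\epsilon^2+K/\epsilon^6)$ rounds and polynomial time suffice.*

The weak dependence on $K$ lets us treat infinite action sets.

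**Corollary 2 (Infinitely many arms).** *In the shared model, let the arms form a subset of the unit ball of $\mathbb R^k$, and let the generator be known and $O(1)$-regular. Suppose $|\phi_a(z)-\phi_{a'}(z)|\le R(z)|a-a'|$ with $\mathbf E R(G)\le d^{O(1)}$. Then $\tilde O(k^2\sqrt d/\epsilon^2+k^7/\epsilon^6)$ rounds suffice.*

The method also applies to sequential decisions. Split the seed into blocks $G_1,\dots,G_H$. At step $h$ a policy chooses $a_h\in[K]$ knowing only $G_1,\dots,G_h$. An episode returns $\theta^T\phi_a(G)+\eta$, where $a=(a_1,\dots,a_H)$. Let $OPT_H$ be the largest expected return of a policy. This covers Markov decision processes with known dynamics driven by Gaussian noise and an unknown linear reward: $\phi_a$ is then the sum of the features along the trajectory.

**Theorem 2 (Extension to the multi-step setting).** *Suppose the $K^H$ maps $\phi_a$ are known, $\Lambda$-regular, and normalized as in the shared model. Then $OPT_H$ can be estimated to within $\epsilon$, with probability $9/10$, from*
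$$C\Lambda^6H^3\sqrt d\,\log^2K/\epsilon^2+(H\Lambda L)^{O(1)}/\epsilon^6$$
*episodes.*

We make no claim about running time in Theorem 2.

For Gaussian contexts, unlabeled data can replace knowledge of the distribution [12]. For our class this is true statistically and false computationally.

**Theorem 3 (Unknown generator).** *Consider the disjoint model with an unknown $\Lambda$-regular generator, where $\Lambda$ and $m$ are known.*

*(a) Given $Kd\,(\Lambda\log(2K)/\epsilon)^{O(1)}$ unlabeled contexts, $O(KN)$ rounds suffice to estimate $OPT$ to within $\epsilon$ with probability $9/10$.*

*(b) Fix $c_0>0$, and let $K=\Lambda=2$ and $m=d$. Suppose a polynomial-time algorithm, using at most $d$ rounds and as many unlabeled contexts as it likes, estimates $OPT$ to within $d^{-c_0}$ with probability $9/10$ on every instance with log-concave contexts. Then GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.*

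For $c_0\le1/8$, part (a) uses $\tilde O(d^{1/2+2c_0})$ rounds. Under the lattice assumption, an efficient algorithm needs more than $d$.

## 4 The Estimator

Consider first contexts that are uniform on $[-\sqrt3,\sqrt3]^d$, with two arms $\pm\beta$ and $|\beta|=1$. The optimal value is $\sqrt3/2$ when $\beta$ is a coordinate vector, and about $\sqrt{2/\pi}$ when $\beta$ is spread evenly. So covariances do not determine the value. What is missing is the list of large coordinates of $\beta$. This list is cheap, because estimation in $\ell_\infty$ needs only logarithmically many samples.

A general generator has no preferred basis. We therefore regard the $\ell_\infty$ norm as the operator norm of a diagonal matrix, and allow other matrices.

**Definition 2.** A *matrix seminorm of size $p$* on $\mathbb R^d$ has the form $\|v\|_*=\|\sum_jv_jA_j\|$, where the matrices $A_j$ have at most $p$ rows and columns, $\sum_jA_jA_j^T\preceq I$, and $\sum_jA_j^TA_j\preceq I$.

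Every matrix seminorm satisfies $\|v\|_*\le|v|$. Taking block-diagonal matrices shows that a maximum of matrix seminorms is again one, with the sizes added.

Let $U_tF(z)=\mathbf EF(tz+\sqrt{1-t^2}\,G')$ be the Gaussian noise operator. Fix $\sigma\in(0,1/2]$, put $\rho=\sqrt{1-\sigma^2}$, and for $B=(\beta_1,\dots,\beta_K)$ define
$$f_a=U_\rho\phi_a-\mathbf E\phi_a,\qquad \Sigma_{aa'}=\mathbf Ef_a(G)f_{a'}(G)^T,\qquad \mathrm{Gram}(B)_{aa'}=\beta_a^T\Sigma_{aa'}\beta_{a'} .$$
Let $\mathcal C$ be the set of pairs $(B,\Gamma)$ with all $|\beta_a|\le1$ and $\Gamma\succeq\mathrm{Gram}(B)$. The block matrix $(\Sigma_{aa'})$ is positive semidefinite, so $\mathrm{Gram}(B)=F(B)F(B)^T$ for a linear map $F$. By Schur complements, $\mathcal C$ is a convex set defined by linear matrix inequalities. For $(B,\Gamma)\in\mathcal C$ let
$$V(b,B,\Gamma)=\mathbf E\max_a\big(b_a+\beta_a^Tf_a(G)+\zeta_a\big),\qquad \zeta\sim N(0,\Gamma-\mathrm{Gram}(B))\ \text{independent of }G .$$

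The following inequality is the core of the paper. It is proved in Appendix A.

**Proposition 1 (Comparison inequality).** *Let the generator be $\Lambda$-regular.*

*(i) We have $\|\Sigma_{aa'}\|\le\Lambda^2$. At the true parameters, $|OPT-V(b,B,\mathrm{Gram}(B))|\le C\sigma\Lambda\sqrt{\log K}$.*

*(ii) For each $\gamma\in(0,1/2]$ there is a random matrix seminorm of size $(dmK/\gamma)^{O(1)}$, built from the generator alone, for which the following holds with probability $0.99$. For all $b,b'$ and all $(B,\Gamma),(B',\Gamma')\in\mathcal C$ with $\max_a\|\beta_a-\beta'_a\|_*\le\gamma$,*
$$|V(b,B,\Gamma)-V(b',B',\Gamma')|\le\|b-b'\|_\infty+2\sqrt{\log K\Big(\|\Gamma-\Gamma'\|_\infty+\frac{C\Lambda^2\gamma\sqrt{\log K}}{\sigma}\Big)} .$$

For linear generators the seminorm is zero, and (ii) reduces to Chatterjee's inequality [5].

### 4.1 Main Algorithm

Set
$$\sigma=\frac{c\epsilon}{\Lambda\sqrt{\log K}},\quad \delta=\frac{c\epsilon^2}{\log K},\quad \gamma=\frac{\delta\sigma}{\Lambda^2\sqrt{\log K}},\quad n=\left\lceil C\Big(\frac{\Lambda^6\sqrt d}{\delta}+\frac{\Lambda^4L^2}{\gamma^2}\Big)\right\rceil .$$
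A *batch* consists of $n$ pulls of every arm in the disjoint model, or $n$ pulls drawn from $\pi_0$ in the shared model. Each pull gives a vector $\xi$, the reward times the feature vector of the pulled arm. Let $\bar\xi_a$ be the average of $\xi$ over the pulls of $a$ (disjoint) or over the whole batch (shared). In both cases $\mathbf E\bar\xi_a=\beta_a$.

**Algorithm 1.**

1. Build the seminorm of Proposition 1. Collect $\lceil C\log K\rceil$ independent pairs of batches.
2. Let $\hat b_a$ be the median over batches of the average reward of arm $a$ (disjoint), or of $\bar\xi_a^T\mathbf E\phi_a$ (shared).
3. For $a\le a'$, let $\hat\Gamma_{aa'}=\hat\Gamma_{a'a}$ be the median over pairs of $\bar\xi_a^T\Sigma_{aa'}\bar\xi'_{a'}$. The two averages come from the two batches of a pair.
4. Let $\hat\beta_a$ be the median in $\|\cdot\|_*$ (Fact 4) of the batch averages $\bar\xi_a$.
5. Find $(B',\Gamma')\in\mathcal C$ with $\|\Gamma'-\hat\Gamma\|_\infty\le\delta/2$ and $\max_a\|\beta'_a-\hat\beta_a\|_*\le\gamma/2$.
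6. Output $V(\hat b,B',\Gamma')$.

Steps 2 and 3 follow [12]. The vectors $\beta'_a$ may be far from the $\beta_a$ in Euclidean norm. The Gaussian term $\zeta$ stands in for the part that has not been learned.

### 4.2 Estimating the Parameters

**Proposition 2.** *With probability $0.98$,*
$$\|\hat b-b\|_\infty\le\epsilon/4,\qquad\|\hat\Gamma-\mathrm{Gram}(B)\|_\infty\le\delta/4,\qquad\max_a\|\hat\beta_a-\beta_a\|_*\le\gamma/4 .$$
*This holds for any fixed matrices with $\Sigma_{a'a}=\Sigma_{aa'}^T$ and $\|\Sigma_{aa'}\|\le\Lambda^2$, and any fixed matrix seminorm of size $e^{O(L)}$.*

*Proof.* Let $\nu$ be any seminorm on $\mathbb R^d$ and let $g\sim N(0,I_d)$. Given $G$, the vector $D\phi_a(G)G'$ is Gaussian with covariance at most $\|D\phi_a(G)\|^2I$. Jensen's inequality gives $\nu(v)\le|v|\,\|\nu(g)\|_{L^4}$. Hence Fact 1 yields $\|\nu(\phi_a(G))\|_{L^4}\le C\Lambda\|\nu(g)\|_{L^4}$. In particular, each mean reward has $L^4$ norm at most $C\Lambda$. By Cauchy–Schwarz,
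$$\mathbf E\,\nu(\xi)^2\le C\Lambda^4\|\nu(g)\|_{L^4}^2. \tag{1}$$

Taking $\nu(v)=|u^Tv|$ gives $\mathrm{Cov}(\bar\xi_a)\preceq C\Lambda^4I/n$. So the statistic in step 2 is unbiased with variance at most $C\Lambda^6/n$. The statistic in step 3 is also unbiased. Expanding both of its factors around their means bounds its variance by
$$C\Lambda^4\big(\Lambda^4/n+\Lambda^8d/n^2\big).$$

For step 4, Fact 3 gives $\mathbf E\|g\|_*^4\le CL^2$, so (1) gives $\mathbf E\|\xi\|_*^2\le C\Lambda^4L$. Symmetrize with independent signs $e_i$, and apply Fact 3 conditionally on the samples:
$$\mathbf E\|\bar\xi_a-\beta_a\|_*\le\frac2n\mathbf E\Big\|\sum_{i=1}^ne_i\xi_i\Big\|_*\le\frac{C\sqrt L}{n}\Big(\sum_{i=1}^n\mathbf E\|\xi_i\|_*^2\Big)^{1/2}\le\frac{C\Lambda^2L}{\sqrt n}.$$

By the choice of $n$ and Markov's inequality, each statistic is within a third of its stated tolerance with probability $0.9$. Fact 4 and a union bound over $O(K^2)$ statistics finish the proof. ∎

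*Proof of Theorem 1.* On the events of Propositions 1 and 2, the pair $(B,\mathrm{Gram}(B))$ is feasible in step 5. Any feasible pair satisfies $\|\Gamma'-\mathrm{Gram}(B)\|_\infty\le\delta$ and $\|\beta'_a-\beta_a\|_*\le\gamma$. By Proposition 1 the error is at most
$$\epsilon/4+C\sigma\Lambda\sqrt{\log K}+C\sqrt{\delta\log K},$$
which is at most $\epsilon/2$ when $c$ is small. Since $\gamma=c^2\epsilon^3/(\Lambda^3\log^2K)$, the number of rounds is as claimed. The running time is treated in Appendix A.3. ∎

*Proof of Corollary 2.* Restricting the maximum to a net of mesh $\epsilon/d^{O(1)}$ changes $OPT$ by at most $\epsilon/2$. The net has $\log K=O(k\log(d/\epsilon))$. Run Algorithm 1 on the net with accuracy $\epsilon/2$, still drawing the pulls from $\pi_0$. The bound (1) and the identity $\mathbf E\xi=\theta$ do not require $\pi_0$ to be supported on the net. ∎

## 5 Conclusion

The $\sqrt d$ rate for optimal value estimation holds, efficiently, for all Lipschitz generators. Exponentially large action sets and long horizons cost only polynomial factors in the sample size. Under a standard lattice assumption, efficiency requires more access to the feature distribution than samples provide. We do not know whether the $\epsilon^{-6}$ term can be reduced to the $\epsilon^{-4}$ of the Gaussian case. Our class also excludes discrete features, so it does not contain the sub-Gaussian class of [13].

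## References

1. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2008.
2. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
3. J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.
4. L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
5. S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv preprint, 2005.
6. S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.
7. S. Goldt, B. Loureiro, G. Reeves, F. Krzakala, M. Mézard, L. Zdeborová. The Gaussian equivalence of generative models for learning with shallow neural networks. *MSML*, 2021.
8. D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
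9. Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.
10. B. Klartag, J. Lehec. Isoperimetric inequalities in high-dimensional convex sets. arXiv:2406.01324.
11. W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
12. W. Kong, G. Valiant, E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.
13. J. Lee, W. Kong, A. Pacchiano, V. Muthukumar, E. Brunskill. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.
14. L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.
15. A. Meisami. Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476.
16. D. Mikulincer, Y. Shenfeld. The Brownian transport map. arXiv:2111.11521.
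17. I. Nourdin, G. Peccati, F. Viens. Comparison inequalities on Wiener space. *Stochastic Process. Appl.*, 2014.
18. G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
19. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

## A Proof of Proposition 1

### A.1 Constructing the Seminorm

For a tensor $T=(T_{ijk})$, let $\|T\|_\flat$ be the largest Frobenius norm of a matrix obtained by contracting any one of the three indices with a unit vector. Applying a linear map $A$ to one index multiplies this norm by at most $\|A\|$.

Put $T[v]_{ik}=\sum_jT_{ijk}v_j$. If $\|T\|_\flat\le1$, then $v\mapsto\|T[v]\|$ is a matrix seminorm: the two conditions of Definition 2 are the bounds for contracting $i$ and contracting $k$. For a matrix-valued function $\tau$ we write $(D\tau)_{ijk}=\partial_k\tau_{ij}$, so that $\nabla(u^T\tau v)=(D\tau[v])^Tu$.

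Define
$$\ell=\max_a\|D\phi_a\|,\qquad \ell_1=(U_\rho\ell^2)^{1/2},\qquad \ell_2=\int_0^1U_t\ell_1\,dt,\qquad M_a=\int_0^1U_tDf_a\,dt .$$
The noise operator contracts every $L^q$, so $\ell_1$ and $\ell_2$ have $L^4$ norm at most $\Lambda$. The functions $f_a$ and $M_a$ are smooth because $\rho<1$.

**Lemma 1.** *At every point,*
$$\|Df_a\|\le\ell_1,\qquad \|D^2f_a\|_\flat\le\ell_1/\sigma,\qquad\|M_a\|\le\ell_2,\qquad\|DM_a\|_\flat\le\ell_2/\sigma .$$

*Proof.* Fix $z$ and let $Y=D\phi_a(\rho z+\sigma G')$. Then $Df_a(z)=\rho\,\mathbf EY$, which gives the first bound. Differentiating the Gaussian density gives
$$(D^2f_a(z))_{ijk}=\frac{\rho^2}{\sigma}\mathbf E[Y_{ij}G'_k].$$
The variables $G'_k$ are orthonormal. For a unit vector $u$, Bessel's inequality therefore gives
$$\sum_k\big|\mathbf E[G'_k\,Y^Tu]\big|^2\le\mathbf E|Y^Tu|^2\le\ell_1(z)^2 .$$
This bounds the contraction of $i$. The same argument with $Yu$ bounds the contraction of $j$. Second derivatives are symmetric in $j$ and $k$, so the contraction of $k$ obeys the same bound.

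The bounds for $M_a$ follow by averaging, since $DM_a=\int_0^1t\,U_tD^2f_a\,dt$. ∎

**Lemma 2.** *Let $\tau_1,\dots,\tau_J:\mathbb R^m\to\mathbb R^{d\times d}$ be smooth, with $\mathbf E\max_j\|D\tau_j(G)\|_\flat^2\le\kappa^2$ for some $\kappa\ge1$. Let $\gamma\in(0,1/2]$. There is a random matrix seminorm of size $(dmJ/\gamma)^{O(1)}$ such that, with probability $0.99$,*
$$\mathbf E\max_j\big|u_j^T(\tau_j(G)-\mathbf E\tau_j)v_j\big|\le C\kappa\gamma\sqrt{\log 2J}$$
*simultaneously for all vectors with $|u_j|,|v_j|\le2$ and $\|v_j\|_*\le\gamma$.*

*Proof.* Put
$$S(z)=1+\max_j\|D\tau_j(z)\|_\flat,\qquad \nu_z(v)=\max_j\|D\tau_j(z)[v]\|\,/\,S(z).$$
Each $\nu_z$ is a matrix seminorm. Draw $\lceil CJd\gamma^{-2}\log(1/\gamma)\rceil$ independent standard Gaussian points $z_i$, and define $\|v\|_*=\max_i\nu_{z_i}(v)$.

Take a $\gamma$-net of the ball of radius 2 with at most $(5/\gamma)^d$ points. By a union bound, with probability $0.99$ every net point $v$ with $\Pr(\nu_G(v)>2\gamma)>\gamma^2/J$ has $\|v\|_*>2\gamma$. All these seminorms are at most $|\cdot|$. So on this event, every $v$ with $|v|\le2$ and $\|v\|_*\le\gamma$ satisfies
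$$\Pr(\nu_G(v)>3\gamma)\le\gamma^2/J .$$
Hence $\max_j\nu_G(v_j)$ exceeds $3\gamma$ with probability at most $\gamma^2$, and it never exceeds 2. By Cauchy–Schwarz,
$$\mathbf E\max_j\|D\tau_j(G)[v_j]\|\le3\gamma\,\mathbf ES+2\gamma\|S\|_{L^2}\le10\kappa\gamma .$$
Now apply the last statement of Fact 1 to the functions $u_j^T\tau_jv_j$, with $t=\pi/2$. ∎

### A.2 The Interpolation

Define $\tau_{a'a}=Df_{a'}M_a^T$. By Fact 2, for $v\in\mathbb R^d$ and smooth $F$ with square-integrable gradient,
$$\mathbf E[F(G)\,v^Tf_a(G)]=\mathbf E[\nabla F(G)^TM_a(G)^Tv]. \tag{2}$$
Taking $F=u^Tf_{a'}$ shows that $\mathbf E\tau_{a'a}=\Sigma_{a'a}$.

*Part (i).* Lemma 1 gives $\|\Sigma_{a'a}\|\le\mathbf E\ell_1\ell_2\le\Lambda^2$. Fact 1 with $t=\arcsin\sigma$ gives
$$\mathbf E\max_a|\beta_a^T(\phi_a-U_\rho\phi_a)(G)|\le C\sigma\Lambda\sqrt{\log K}, \tag{3}$$
which proves the second claim.

*Part (ii).* By the product rule and Lemma 1, $\|D\tau_{a'a}\|_\flat\le2\ell_1\ell_2/\sigma$. Apply Lemma 2 to these $K^2$ functions with $\kappa=2\Lambda^2/\sigma$, and assume that its conclusion holds.

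Since $V$ is 1-Lipschitz in $b$ for the norm $\|\cdot\|_\infty$, we may assume $b=b'$. For $\lambda>0$ let $\psi(r)=\lambda^{-1}\log\sum_ae^{\lambda r_a}$, and write $\psi_a,\psi_{aa'}$ for its partial derivatives. Then
$$0\le\psi(r)-\max_ar_a\le\frac{\log K}{\lambda},\qquad \sum_{a,a'}|\psi_{aa'}|\le2\lambda .$$
Let $(B^s,\Gamma^s)$, $0\le s\le1$, be the segment from $(B,\Gamma)$ to $(B',\Gamma')$. It stays in $\mathcal C$. Put $\Delta_a=\beta'_a-\beta_a$ and $R^s=\Gamma^s-\mathrm{Gram}(B^s)\succeq0$. Let $\Phi(s)$ be $V(b,B^s,\Gamma^s)$ with $\psi$ in place of the maximum. The formula for differentiating a Gaussian expectation in its covariance gives
$$\Phi'(s)=\sum_a\mathbf E[\psi_a\,\Delta_a^Tf_a(G)]+\frac12\sum_{a,a'}\mathbf E[\psi_{aa'}]\,\frac{d}{ds}R^s_{aa'} .$$
(If $R^s$ is singular, add a multiple of $I$ and let it tend to zero.)

Apply (2) conditionally on $\zeta$. The first sum becomes $\sum_{a,a'}\mathbf E[\psi_{aa'}(\beta^s_{a'})^T\tau_{a'a}\Delta_a]$. In the second sum,
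$$\frac d{ds}R^s_{aa'}=\Gamma'_{aa'}-\Gamma_{aa'}-(\beta^s_{a'})^T\Sigma_{a'a}\Delta_a-(\beta_a^s)^T\Sigma_{aa'}\Delta_{a'} .$$
Since $\psi_{aa'}$ is symmetric, we obtain
$$\Phi'(s)=\sum_{a,a'}\mathbf E\Big[\psi_{aa'}\Big((\beta^s_{a'})^T\big(\tau_{a'a}(G)-\Sigma_{a'a}\big)\Delta_a+\tfrac12(\Gamma'_{aa'}-\Gamma_{aa'})\Big)\Big].$$
Lemma 2 now gives $|\Phi'(s)|\le\lambda\mathcal E$, where $\mathcal E=\|\Gamma-\Gamma'\|_\infty+C\Lambda^2\gamma\sqrt{\log K}/\sigma$. The two values of $V$ therefore differ by at most $\lambda\mathcal E+(\log K)/\lambda$. Optimizing over $\lambda$ proves (ii). ∎

### A.3 Running Time

Here "polynomial" means polynomial in $d,m,K,\Lambda,1/\epsilon$. The algorithm needs $\mathbf E\phi_a$, $\Sigma_{aa'}$ and the tensors $D\tau_{a'a}(z_i)$. Derivatives of the generator are not required, because
$$Df_a(z)=\frac\rho\sigma\mathbf E[\phi_a(\rho z+\sigma G')G'^T],\qquad D^2f_a(z)=\frac{\rho^2}{\sigma^2}\mathbf E[\phi_a(\rho z+\sigma G')\otimes(G'G'^T-I)] .$$
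Each required entry is thus a sum of polynomially many expectations. Each integrand is a product of at most two generator values and a low-degree polynomial in auxiliary Gaussian and uniform variables. Since $\mathbf E|\phi_a(G)|^4\le C\Lambda^4d^2$, the variances are polynomially bounded on average over $z_i$. Polynomially many evaluations therefore give all entries to any inverse-polynomial accuracy, with probability $0.99$.

On the event of Proposition 2, the feasible set in step 5 is polynomially bounded. For a suitable inverse-polynomial $t$, the point $((1-t)B,\mathrm{Gram}(B)+tI)$ satisfies every constraint with inverse-polynomial slack. We may therefore use the approximate entries, tighten the constraints by a smaller inverse-polynomial margin, and find a feasible point by the ellipsoid method. Step 6 is computed to within $\epsilon/2$, with probability $0.99$, by nested averaging.

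Every point at which the generator is evaluated is marginally standard Gaussian, and inverse-polynomial errors in the evaluations are harmless.

## B Extension to the Log-Concave Setting

Corollary 1 follows from Theorem 1 and the last remark of Appendix A.3, by composing the $\phi_a$ with the map in the next lemma. The map is that of Kim and Milman [9]. Mikulincer and Shenfeld [16] proved analogous moment bounds for the Brownian transport map.

**Lemma 3.** *Let $X$ be isotropic and log-concave in $\mathbb R^m$. There is a locally Lipschitz map $\Psi$ with $\Psi(G)\sim X$ and $\mathbf E\|D\Psi(G)\|^4\le(C\log2m)^4$. Given the density of $X$ and an input $G$, one can compute $\Psi(G)$ to within $\eta$, with probability $1-\eta$, in time polynomial in $m/\eta$.*

*Proof.* For $0\le r<1$ let $Z_r=rX+\sqrt{1-r^2}\,G'$. Given $Z_r=z$, the density of $X$ is reweighted by
$$\exp\Big(\frac{r\,z^Tx}{1-r^2}-\frac{r^2|x|^2}{2(1-r^2)}\Big).$$
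Let $\mu_r(z)$ and $A_r(z)$ be the mean and covariance of this conditional law. Then
$$v_r(z):=\mathbf E\Big[\frac{dZ_r}{dr}\,\Big|\,Z_r=z\Big]=\frac{\mu_r(z)-rz}{1-r^2},\qquad Dv_r=\frac{rA_r}{(1-r^2)^2}-\frac{rI}{1-r^2}.$$
The Brascamp–Lieb inequality gives $A_r\preceq(1-r^2)r^{-2}I$, so
$$-\frac{I}{1-r}\preceq Dv_r\preceq\frac Ir. \tag{4}$$

The field $v$ is smooth on $[0,1)\times\mathbb R^m$, because $X$ has exponential tails. By (4), its flow $\Psi_r$, started from the identity, exists for all $r<1$. The laws of $Z_r$ solve the continuity equation for $v$, and $\|v_r(Z_r)\|_{L^2}\le\sqrt{m/(1-r^2)}$. A solution with a locally Lipschitz, integrable field is transported by the flow [1, Proposition 8.1.8]. Hence $\Psi_r(G)\sim Z_r$.

The bound on $v_r$ shows that $\Psi_r(G)$ is within $2\sqrt{m(1-r)}$ in $L^2$ of a limit $\Psi(G)\sim X$. By (4), $\|D\Psi_r\|\le2\|D\Psi_{1/2}\|$ for $r\ge1/2$. So the convergence is locally uniform, and $\Psi$ is locally Lipschitz with $\|D\Psi\|\le2\|D\Psi_{1/2}\|$.

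If $r\le1/2$ and $\|A_r\|<2$, then $Dv_r\preceq4rI$. For any $r_0\le c/\log2m$, Grönwall's inequality therefore gives
$$\log\|D\Psi_{1/2}(G)\|\le1+\log\frac1{r_0}+\int_0^{r_0}\mathbf 1\{\|A_r(\Psi_r(G))\|\ge2\}\frac{dr}r .$$
By Fact 5 with $t=r^2/(1-r^2)$, the integral has expectation at most $\int_0^{r_0}e^{-c/r^2}dr/r\le Ce^{-c/r_0^2}$. Markov's inequality gives
$$\Pr\big(\|D\Psi_{1/2}(G)\|>e^2/r_0\big)\le Ce^{-c/r_0^2}.$$
Integrating this tail proves the moment bound.

To compute $\Psi(G)$, run Euler's method up to time $1-\eta_1$ with step $h\le\eta_1$. By (4), the step from time $jh$ is a $(1+1/j)$-Lipschitz map for $j\ge1$. An error present at time $jh$ is thus amplified by at most $1/(jh)$.

The acceleration of the exact trajectory is $\partial_rv_r+(Dv_r)v_r$. This is a polynomial of bounded degree in $z$ and the first three conditional moments of $X$, with coefficients at most $\eta_1^{-O(1)}$. Since $\Psi_r(G)\sim Z_r$, its $L^2$ norm is at most $(m/\eta_1)^{O(1)}$. The total discretization error in $L^2$ is therefore at most $h\log(1/h)(m/\eta_1)^{O(1)}$.

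It suffices to evaluate each $v_r$ to accuracy $h$. This means estimating the mean of an isotropic log-concave density reweighted by a Gaussian factor, whose parameters are polynomially bounded with high probability. Log-concave sampling does this in polynomial time [14]. Choose $\eta_1$ and then $h$ inverse-polynomially small. ∎

## C Extension to the Multi-Step Setting

*Proof of Theorem 2.* Arms are now sequences in $[K]^H$. Set
$$\sigma=\frac{c\epsilon}{\Lambda\sqrt{H\log K}},\qquad\delta=\frac{c\epsilon^2}{H^2\log K},\qquad\gamma=\frac{\delta\sigma}{\Lambda^2\sqrt{H\log K}} .$$
Changing the mean returns from $\mu_a$ to $\mu'_a$ changes the optimal value by at most $\mathbf E\max_a|\mu_a-\mu'_a|$. By (3), for any parameter in the unit ball we may use the returns $b_a+\theta^Tf_a(G)$ at a cost of $\epsilon/8$.

**The estimator.** Let $G^h$ be $G$ with the blocks after $h$ resampled, and let $\Pi_h$ project onto the first $h$ blocks. Define
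$$\tau^h_{a'a}=Df_{a'}(G^h)\,\Pi_h\,M_a(G)^T,\qquad \Sigma^h_{a'a}=\mathbf E\big[\mathbf E[f_{a'}\mid G_{\le h}]\,\mathbf E[f_a\mid G_{\le h}]^T\big].$$
Applying (2) to $F=u^T\mathbf E[f_{a'}\mid G_{\le h}]$ gives $\mathbf E\tau^h_{a'a}=\Sigma^h_{a'a}$, so $\|\Sigma^h_{a'a}\|\le\Lambda^2$. View each $\tau^h_{a'a}$ as a function of $G$ and one independent copy of $G$. By Lemma 1, these $HK^{2H}$ functions satisfy the hypothesis of Lemma 2 with $\kappa=2\Lambda^2/\sigma$. Let $\|\cdot\|_*$ be the resulting seminorm. Its size is $e^{O(HL)}$.

Use the proof of Proposition 2 with $CH\log K$ pairs of batches, and with $HL$ in place of $L$ in the definition of $n$. Within the stated number of episodes, we estimate

* every $\theta^T\mathbf E\phi_a$ to within $\epsilon/8$;
* every $\theta^T\Sigma^h_{a'a}\theta$ to within $\delta/2$;
* the vector $\theta$ to within $\gamma/2$ in $\|\cdot\|_*$.

Choose any $\theta'$ in the unit ball consistent with these estimates, and output its optimal value. Its offsets are within $\epsilon/4$ of the true ones. It remains to show that the returns $b_a+\theta^Tf_a$ and $b_a+\theta'^Tf_a$ have optimal values within $\epsilon/2$.

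**The interpolation.** Put $\Delta=\theta'-\theta$ and $\theta_s=\theta+s\Delta$. The matrices $(\Delta^T\Sigma^h_{a'a}\Delta)_{a',a}$ are the covariances of a martingale, so they increase with $h$. Choose independent centered Gaussian vectors $\zeta^1,\dots,\zeta^H$ whose partial sums have these covariances, and let $\zeta=\sum_h\zeta^h$.

Write $\zeta^h$ as a linear function of a new standard Gaussian block, revealed at step $h$. Call the enlarged seed $Z$, and define $Z^h$ and $\Pi_h$ as before. Set
$$\mu_a=b_a+\theta_s^Tf_a(G)+\sqrt{s(1-s)}\,\zeta_a .$$
Define soft values backwards from $Q_H(a)=\mu_a$:
$$W_h(a_{<h})=\frac1\lambda\log\sum_{a_h}e^{\lambda Q_h(a_{\le h})},\qquad Q_{h-1}(a_{<h})=\mathbf E[W_h(a_{<h})\mid Z_{<h}].$$
At $s=0$ and $s=1$, the number $Q_0$ exceeds the corresponding optimal value by an amount in $[0,H\log K/\lambda]$.

Let $p_h(a)=e^{\lambda(Q_h(a_{\le h})-W_h(a_{<h}))}$ and $\pi_a=\prod_hp_h(a)$, so that $\sum_a\pi_a=1$. The chain rule and backward induction give
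$$\frac{dQ_0}{ds}=\sum_a\mathbf E\Big[\pi_a\frac{d\mu_a}{ds}\Big],\qquad \nabla Q_h(a_{\le h})=\mathbf E\Big[\sum_{a':\,a'_{\le h}=a_{\le h}}\ \prod_{j>h}p_j(a')\,\Pi_h\nabla\mu_{a'}\,\Big|\,Z_{\le h}\Big].$$
It follows that $\nabla\pi_a=\lambda\pi_a\sum_{h,a'}\mathbf E[w^h_{aa'}\Pi_h\nabla\mu_{a'}\mid Z_{\le h}]$, where
$$w^h_{aa'}=\mathbf 1\{a_{<h}=a'_{<h}\}\big(\mathbf 1\{a_h=a'_h\}-p_h(a')\big)\prod_{j>h}p_j(a'),\qquad\sum_{a'}|w^h_{aa'}|\le2 .$$

The variable $d\mu_a/ds$ is centered. Apply Fact 2, and represent each conditional expectation by evaluation at $Z^h$. The coordinates of $G$ contribute $\theta_s^T\tau^h_{a'a}\Delta$, and the new coordinates contribute $(\frac12-s)\Delta^T\Sigma^h_{a'a}\Delta$. For $0<s<1$ we obtain
$$\frac{dQ_0}{ds}=\lambda\sum_{h,a,a'}\mathbf E\Big[\pi_a(Z)\,w^h_{aa'}(Z^h)\Big(\theta_s^T(\tau^h_{a'a}-\Sigma^h_{a'a})\Delta+\theta_{1/2}^T\Sigma^h_{a'a}\Delta\Big)\Big].$$

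By Lemma 2, the first term in the parentheses contributes at most $C\lambda H\delta$ in absolute value. The second term is deterministic. Its coefficient $\mathbf E[\pi_a(Z)w^h_{aa'}(Z^h)]$ is symmetric in $a,a'$, as one sees by exchanging $Z$ and $Z^h$. We may therefore replace the second term by its symmetrization,
$$\tfrac12\big(\theta'^T\Sigma^h_{a'a}\theta'-\theta^T\Sigma^h_{a'a}\theta\big),$$
which has absolute value at most $\delta/2$.

Thus $|dQ_0/ds|\le C\lambda H\delta$. Optimizing over $\lambda$ bounds the difference of the two optimal values by $CH\sqrt{\delta\log K}\le\epsilon/2$. ∎

## D Proofs in the Unknown Generator Setting

### D.1 Upper Bound

*Proof of Theorem 3(a).* For any admissible generator and parameters, Fact 1 shows that the maximal mean reward has second moment at most $C\Lambda^2\log K$. Clipping it to $[-R,R]$, with $R=C\Lambda^2\log K/\epsilon$, changes its mean by at most $\epsilon/8$.

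Its superlevel sets are unions of $K$ halfspaces, a class of VC dimension $O(Kd\log K)$ [2]. So $O(Kd\log K\cdot R^2/\epsilon^2)$ unlabeled contexts estimate the probabilities of all these sets to within $\epsilon/(16R)$, with probability $0.99$.

Choose any isotropic $\Lambda$-regular generator $\phi'$ that matches the empirical probabilities to this accuracy. The true generator is a candidate. Integrating over levels shows that $\phi$ and $\phi'$ have optimal values within $\epsilon/2$ for every $(b,B)$.

Run Algorithm 1 with accuracy $\epsilon/2$ on the real data, taking $\Sigma$, $\|\cdot\|_*$ and $V$ from $\phi'$. Proposition 2 does not require these objects to come from the generator that produced the data. The output is therefore within $\epsilon/2$ of the optimal value under $\phi'$. ∎

### D.2 Lower Bound for Efficient Algorithms

**Intuition.** We hide a small ripple in the context density along the direction of the reward parameter. The ripple changes $OPT$, and detecting it solves the continuous LWE problem of Fact 6. The difficulty is to simulate rewards without knowing the hidden direction. We do this by generating the rewards first, and placing the secret in the posterior fluctuation of the parameter.

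*Proof of Theorem 3(b).* Take an instance of the problem in Fact 6 in dimension $k$, with secret $w$. In the uniform case, let $w$ be any unit vector. Fix an integer $q>\max(6,4/c_0)$, and set $d=k^q$ and $\nu=k^{-2}$. Asymptotic notation refers to $k\to\infty$.

**Step 1: an ideal experiment.** Let $X$ be a $3d\times d$ standard Gaussian matrix, and let $S=(dI+\nu^2X^TX)^{-1}$. Given $X$, independently draw

* a matrix $W\in\mathbb R^{d\times k}$ with independent $N(0,S)$ columns;
* a vector $y\sim N(0,I+\nu^2XX^T/d)$.

Put $\mu=\nu SX^Ty$ and $\theta=\mu+Ww$. Given $(X,y)$, the vector $\theta$ has law $N(\mu,S)$, which is the posterior in Gaussian linear regression. Hence $\theta\sim N(0,I/d)$ is independent of $X$, and $y=\nu X\theta+\eta$ with independent standard Gaussian noise $\eta$.

**Step 2: reversing the order.** The law $P$ of $(X,W)$ has density proportional to
$$e^{F(X)}\exp\Big(-\tfrac12\|X\|_F^2-\tfrac d2\|W\|_F^2-\tfrac{\nu^2}2\|XW\|_F^2\Big),\qquad F(X)=\tfrac k2\log\det(I+\nu^2X^TX/d).$$
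Let $\tilde P$ be the law obtained by deleting the factor $e^F$ and normalizing. Under $\tilde P$, given $W$, the rows of $X$ are independent $N(0,\Sigma_W)$, where $\Sigma_W=(I+\nu^2WW^T)^{-1}$.

The derivative of $F$ in each of the $d$ singular values of $X$ is at most $k\nu/(2\sqrt d)$. So $F$ is $1/(2k)$-Lipschitz, and Gaussian concentration gives
$$\mathrm{KL}(P\,\|\,\tilde P)=\log\mathbf E_Pe^{-(F-\mathbf E_PF)}\le\frac1{8k^2}.$$

The reduction draws $W$ as in Step 1 and discards $X$. It then draws a new $X$ with independent $N(0,\Sigma_W)$ rows, and generates $y$ and $\mu$ from the new $X$. By the chain rule for relative entropy and Pinsker's inequality, the result is within $o(1)$ in total variation of the ideal experiment. Unlabeled contexts are drawn from $N(0,I)$.

**Step 3: attaching phases.** We now specify how each context $x\sim N(0,\Sigma)$ is drawn, for $\Sigma\in\{I,\Sigma_W\}$. Standard singular value bounds for Gaussian matrices give $\|W^TW-I\|=O(\nu^2+\sqrt{k/d})$ with probability $1-o(1)$. On this event the eigenvalues of $W^T\Sigma W$ lie in $[1-1/k,\,s^2]$, where $s^2=1+1/k$.

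Take an input sample $(u,\vartheta)$. Rejection sampling based on $u$ alone changes the law of $su$ from $N(0,s^2I)$ to $N(0,W^T\Sigma W)$. The acceptance probability is $\det(W^T\Sigma W/s^2)^{1/2}\ge1/3$. Draw $x$ from $N(0,\Sigma)$ conditioned on $W^Tx=su$. Then $x\sim N(0,\Sigma)$.

Let $\omega=6\sqrt k/s$. Once $\mu$ has been computed, give $x$ the phase $\vartheta'=\vartheta+\omega\mu^Tx$. We have
$$\omega\theta^Tx=\omega\mu^Tx+6\sqrt k\,w^Tu .$$
So, modulo $2\pi$, the phase is $\omega\theta^Tx$ plus independent $N(0,1)$ noise in the planted case. It is independent and uniform in the other case.

**Step 4: the bandit.** Let $\alpha=1/(100k)$. Keep each context, labeled or unlabeled, with probability $(1+\sqrt e\,\alpha\cos\vartheta')/2$. With probability $1-o(1)$, at least $d$ labeled contexts survive. Present one in each round. Arm 1 returns its label, and arm 2 returns fresh $N(0,1)$ noise.

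In the ideal experiment, given $\theta$, this is a disjoint bandit with $\beta_1=\nu\theta$, $\beta_2=0$ and $b=0$. With probability $1-o(1)$ we have $\big||\theta|-1\big|\le d^{-1/3}$, and so $\omega_1:=\omega|\theta|\in[5\sqrt k,7\sqrt k]$. Let $\varphi$ be the standard normal density.

In the uniform case the contexts are standard Gaussian, and $OPT=\nu|\theta|\varphi(0)$.

In the planted case they are standard Gaussian in the directions orthogonal to $\theta$. The independent coordinate along $\theta$ has density proportional to
$$\varphi(t)(1+\alpha\cos\omega_1t).$$
This density is even, and its variance is $1+O(e^{-ck})$. The second derivative of its negative logarithm is at least $1-\alpha\omega_1^2/(1-\alpha)\ge1/2$. By Caffarelli's contraction theorem [4], it is a $\sqrt2$-Lipschitz image of $N(0,1)$. Rescaling the coordinate to unit variance gives an isotropic, log-concave, 2-regular instance. This changes $OPT$, and the law of polynomially many samples, by $O(e^{-ck})$. The algorithm's guarantee therefore applies.

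Integration by parts gives $\int_0^\infty t\varphi(t)\cos(\omega_1t)\,dt=-\varphi(0)/\omega_1^2+O(\omega_1^{-3})$. So in the planted case
$$OPT=\nu|\theta|\varphi(0)\Big(1-(1+o(1))\frac{\alpha}{\omega_1^2}\Big).$$

The two values differ by at least $ck^{-4}$. By the choice of $q$, both the estimation error $d^{-c_0}$ and the uncertainty $\nu d^{-1/3}$ due to $|\theta|$ are $o(k^{-4})$. Comparing the algorithm's output with a fixed threshold therefore distinguishes the two cases with probability $9/10-o(1)$. Fact 6 completes the proof. ∎

## E Auxiliary Lemmas

Below, $G$ and $G'$ are independent standard Gaussian vectors.

**Fact 1 (Maurey–Pisier [18]).** *Let $F:\mathbb R^m\to\mathbb R^J$ be locally Lipschitz with $F(G)$ integrable. For every seminorm $\nu$, every $q\ge1$ and every $t\in[0,\pi/2]$,*
$$\|\nu(F(G)-U_{\cos t}F(G))\|_{L^q}\le t\,\|\nu(DF(G)G')\|_{L^q}.$$
*In particular, $\mathbf E\max_j|F_j-U_{\cos t}F_j|\le t\sqrt{2\log2J}\;\mathbf E\max_j|\nabla F_j|$. Note that $U_0F=\mathbf EF$.*

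*Proof.* Differentiate $F$ along $G\cos s+G'\sin s$ for $s\in[0,t]$. At each $s$, position and velocity are independent standard Gaussians. Apply the inequalities of Minkowski and Jensen. ∎

**Fact 2 (Gaussian covariance identity, see [6]).** *For locally Lipschitz $F_1,F_2$ with square-integrable gradients,*
$$\mathrm{Cov}(F_1(G),F_2(G))=\int_0^1\mathbf E\big[\nabla F_1(G)^TU_t\nabla F_2(G)\big]dt .$$

**Fact 3 (Matrix series [19, Theorem 4.1.1]).** *Let the matrices $A_j$ have at most $p$ rows and columns, and let $v=\max(\|\sum_jA_jA_j^T\|,\|\sum_jA_j^TA_j\|)$. If the $g_j$ are independent standard Gaussians or independent signs, then*
$$\Pr\Big(\Big\|\sum_jg_jA_j\Big\|\ge t\Big)\le2p\,e^{-t^2/2v}.$$
*Hence $\|\sum_jg_jA_j\|$ has $L^4$ norm at most $C\sqrt{v\log2p}$.*

**Fact 4 (Medians in a seminorm [8]).** *Suppose each of $r$ independent estimates is within $t$ of a target with probability $0.9$. Define their median to be the estimate with the smallest ball around it that contains more than half of the estimates. With probability $1-e^{-cr}$, it is within $3t$ of the target.*

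**Fact 5 ([10, Theorem 61]).** *Let $X$ be isotropic and log-concave in $\mathbb R^m$, independent of $G$. For $0<t\le c/\log^2(2m)$,*
$$\Pr\big(\|\mathrm{Cov}(X\mid tX+\sqrt t\,G)\|\ge2\big)\le e^{-c/t}.$$

**Fact 6 (Hardness of continuous LWE [3]).** *Let $w$ be uniform on the unit sphere of $\mathbb R^k$. Consider independent samples $(u,\vartheta)$ with $u\sim N(0,I_k)$, where either $\vartheta=6\sqrt k\,w^Tu+N(0,1)\bmod2\pi$, or $\vartheta$ is uniform and independent of $u$. A polynomial-time algorithm that distinguishes the two cases with constant advantage yields polynomial-time quantum algorithms that approximate GapSVP and SIVP within polynomial factors.*

In the notation of [3], this is the case $\gamma=6\sqrt{k/2\pi}\ge2\sqrt k$ and $\beta=1/\sqrt{2\pi}$.
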